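# The Logarithmic Price of Sequential Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recommenders are often trained on cropped pieces of user histories and then queried with whole histories. The model is not told which inputs were cropped, so even with unlimited data it learns the wrong next-item distribution. Under Slide-Window, only a $2/(n+1)$ fraction of the pairs from a history with $n$ targets are of the kind seen at deployment. We ask how much accuracy this can cost.

The cost is only logarithmic, with no independence or stationarity assumption. Summed over all predictions for a user, the expected excess log loss of Slide-Window is at most the logarithm of the mean number of targets per user. Equality is attained for every length distribution. For the sampler GenPAS with exponents $(\alpha,\beta,\gamma)$, where $\beta\ge0$ and $\gamma\ge-1$, the worst case is $(\kappa+o(1))\log n$, where $\kappa$ is the diameter of the set $\{0,\alpha-1,\beta,\gamma+1\}$. For Slide-Window and histories of equal length, the worst-case loss in Recall@$K$ and NDCG@$K$ is $\Theta(\sqrt{\log n/n})$. Other augmentations behave differently: among independent item-wise substitutions and deletions mixed with clean data, uniform deletion has bounded cost and every other rule has linear worst-case cost.

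## 1 Introduction

Generative recommendation (GR) predicts a user's next item from the items that came before it [2, 3]. The way histories are cut into training pairs strongly affects accuracy [1, 4, 6]. Lee et al. [1] organize these choices in GenPAS, which samples a user, a target position and an input start position, with biases controlled by exponents $\alpha$, $\beta$ and $\gamma$.

Their theorem bounds the distance between the *marginal* distributions of training and test targets, assuming independent items and equal lengths. However, a recommender learns a *conditional* distribution, and cropping the input changes it without changing the target marginal. This matters in their experiments. Seven of the ten configurations selected on public data differ from Multi-Target training only in how inputs are cropped.

Cropping does not preserve labels. The items that follow a string in the middle of a history may be quite different from those that follow the same string at its start. Ding et al. [5] give a process on which truncated training is strictly worse. In addition, $\alpha$ and $\beta$ weight each pair by the user's eventual sequence length, which depends on the future. We therefore ask: *how far from the true next-item distribution can the predictor taught by GenPAS be?*

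We answer this for the minimizer of the training loss over all predictors. This isolates the error that more data and larger models cannot remove. Our contributions are the following.

- **Exact Price of Slide-Window.** The worst-case excess loss per user equals $\log\bar m$, where $\bar m$ is the mean number of targets (Theorem 1). A direct change of measure gives only a bound of order $n\log n$.
- **Sharp Constant for GenPAS.** Every configuration with finite $\beta$ costs $O(\log n)$. We find the leading constant for 78 of the 80 such configurations in the search grid of [1] (Theorem 2).
- **Scope of the Guarantee.** We prove a tight rate for ranking metrics, a dichotomy for item-wise edits, and a sharp bound for truncated contexts (Theorems 3–5).

## 2 Preliminaries

In this section, we define the data model and the quantity that we bound. Logarithms are natural, and $r_+=\max(r,0)$ for real $r$.

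### 2.1 Problem Setup

Let $\mathcal I$ be a finite catalog with at least two items. A user's training sequence $S=[S_1,\dots,S_{M+1}]$ is drawn from a distribution $P$. Here $M\in\{1,\dots,n\}$ is the number of targets, and $\bar m=\mathbb E M$. The distribution $P$ is arbitrary. In particular, preferences may drift, and $M$ may depend on the items.

For a string $z$, let $p(z)$ be the probability that $S$ begins with $z$. For any function $F$ on strings, write $F_+(x)=\sum_{y\in\mathcal I}F(xy)$. The true next-item distribution after a history $x$ is $p(y\mid x)=p(xy)/p_+(x)$.

### 2.2 Training Data Construction

For $1\le j\le t\le M$, a strategy assigns a weight $w(M,t,j)$ to the pair with input $S_{j:t}$ and target $S_{t+1}$.

**Multi-Target (MT).** Only whole prefixes are used: $w=\mathbb 1[j=1]$.

**Slide-Window (SW).** Every contiguous input is used: $w=1$.

**GenPAS.** With $\Sigma_\theta(m)=\sum_{k=1}^m k^\theta$,

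$$
w(m,t,j)=m^\alpha\cdot\frac{t^\beta}{\Sigma_\beta(m)}\cdot\frac{j^\gamma}{\Sigma_\gamma(t)}.
$$

For $\gamma=-\infty$, the last factor is $\mathbb 1[j=1]$. The configuration $(1,0,-\infty)$ is MT. The configuration $(2,1,0)$ is SW up to the factor $2m/(m+1)$.

### 2.3 Bias of a Strategy

Let $N(xy)$ be the expected total weight, per user, of pairs with input $x$ and target $y$. The weighted cross-entropy is minimized by

$$
q(y\mid x)=N(xy)/N_+(x).
$$

The **bias** of the strategy is the excess log loss of $q$ on whole histories, summed over a user's predictions:

$$
B(P)=\mathbb E\sum_{\ell=1}^{M}\log\frac{p(S_{\ell+1}\mid S_{1:\ell})}{q(S_{\ell+1}\mid S_{1:\ell})}
=\sum_x p_+(x)\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big).
$$

The bias per prediction is $B/\bar m$, and MT has bias zero. We write $B_n^\star$ for the supremum of $B(P)$ over all $P$ with $M\le n$.

## 3 Analysis of Slide-Window

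We begin with SW, whose worst case can be computed exactly.

If $M=n$ for all users, whole prefixes make up a fraction $1/(n-\ell+1)$ of the inputs of length $\ell$. Treating each length separately gives only $B\le\log n!$. In fact, all lengths together cost no more than this argument allows for the first one (see Appendix A).

**Theorem 1.** *Under SW, every $P$ satisfies*

$$
B(P)\le\log\bar m .
$$

*If $|\mathcal I|\ge n+1$, then for every distribution of $M$ some $P$ attains equality. For constant $M$, two items suffice.*

The reason is that each SW pair, with its target appended, is the input of the next pair with the same start position. So $q$ acts as a Bayesian mixture over the unknown start position. When wrong start positions cause a mistake, they lose weight for all later predictions.

The bound has no term for drift or catalog size. For a population with the mean length of ML1M reported in [1], removing the two held-out items gives $\bar m=162.5$. The bias is then at most $0.032$ nats per prediction. For Beauty, $\bar m=5.88$ and the bound is $0.31$.

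## 4 Analysis of GenPAS

For general exponents, $q$ is no longer a mixture with a fixed prior. The relative weights of start positions change as the input grows, and they depend on the final length. The bias nevertheless remains logarithmic (see Appendix B).

**Theorem 2.** *Fix $\alpha,\beta\in\mathbb R$ and $\gamma\in[-\infty,\infty)$. Then $B_n^\star=O(\log n)$. If $\beta\ge-1$, the following sharper statements hold as $n\to\infty$.*

1. *If $\gamma=-\infty$, then $B_n^\star=(|\alpha-1-\beta|+o(1))\log n$.*
2. *If $\gamma\ge-1$, let*
$$
\kappa=\max\{0,\alpha-1,\beta,\gamma+1\}-\min\{0,\alpha-1,\beta,\gamma+1\}.
$$
*Then $B_n^\star=(\kappa+o(1))\log n$, except possibly when both $\alpha-1=\beta<0$ and $\gamma\le0$. In that case, $\gamma+1-o(1)\le B_n^\star/\log n\le\kappa+o(1)$.*

*All lower bounds use only two items.*

**Table 1.** Worst-case bias of the standard strategies and of the configurations selected in [1].

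| $(\alpha,\beta,\gamma)$ | Role in [1] | $\lim B_n^\star/\log n$ |
|---|---|---|
| $(1,0,-\infty)$ | MT | 0 |
| $(2,1,0)$ | SW | 1 |
| $(1,0,0)$ | SASRec on Beauty, Toys, Sports, ML1M | 1 |
| $(1,0,1)$ | TIGER on Beauty, Toys, ML1M | 2 |
| $(1,1,1)$ | TIGER on Sports | 2 |
| $(0,2,-\infty)$ | Both models on ML20M | 3 |
| $(0,2,0)$ | Industrial data | 3 |

**Interaction of the Exponents.** The costs of the three sampling steps do not add up. Once inputs are cropped with $\gamma>-1$, moving $\alpha-1$ and $\beta$ anywhere in $[0,\gamma+1]$ leaves the constant unchanged. Without cropping, the constant vanishes only when $\alpha=\beta+1$. Otherwise, the learned predictor favors items associated with long histories or with short ones.

**Last-Target Sampling.** Finiteness of $\beta$ is necessary. For $\beta=\infty$, only last items are targets. If the sequences $010$ and $00$ are equally likely, then $q(1\mid0)=0$ while $p(1\mid0)=1/2$. The bias is infinite for all $\alpha$ and $\gamma$.

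**Bounds from Lengths Alone.** Theorem 6 in Appendix A gives a non-asymptotic bound that depends only on the length histogram. For $(1,0,0)$, it yields $B\le\log\bar m+\log(1+\log\bar m)$.

## 5 Scope of the Guarantee

We next consider three questions.

- **Q1.** What does the bias cost in ranking metrics?
- **Q2.** Are other input augmentations equally cheap?
- **Q3.** What happens when the model reads only the most recent items?

### 5.1 Q1. Ranking Metrics

Fix Recall@$K$ or NDCG@$K$. Let $\Delta(x)$ be the expected score lost at history $x$ by ranking with $q$ instead of $p$. Its average over predictions is $\bar\Delta=\bar m^{-1}\sum_xp_+(x)\Delta(x)$.

Held-out evaluation instead asks for the item that follows the whole training sequence. For this setting, let $\chi=\mathbb E[P(S)/p(S)]$. This is the conditional probability that a sequence stops where it does, averaged over users.

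**Theorem 3.**

1. *For every strategy, $\bar\Delta\le\sqrt{2B/\bar m}$.*
2. *Suppose the held-out item has distribution $p(\cdot\mid S)$ whenever $p_+(S)>0$. Then the expected score lost on it is at most $2\chi+2\sqrt{B\chi}$.*
3. *Suppose $M=n$ and $|\mathcal I|\ge K+2$. For SW, and for every fixed GenPAS configuration with finite exponents and $\gamma>-1$, the worst case of $\bar\Delta$ is $\Theta(\sqrt{\log n/n})$.*

The proof is in Appendix C. The assumption in part 2 holds when histories are cut off at a time independent of their items. If that time is uniform on $\{1,\dots,n\}$, then $\chi\le(1+\log n)/n$, and the held-out loss is $O(\log n/\sqrt n)$. Some variation in length is needed, since with equal lengths no training pair reaches the tested position.

### 5.2 Q2. Other Input Augmentations

Let $T\ne0$ be a nonnegative $\mathcal I\times\mathcal I$ matrix with row sums at most one. Each MT pair is left clean with probability $\tau\in(0,1)$. Otherwise, each input item $i$ independently becomes $i'$ with probability $T(i,i')$, and is deleted with the remaining probability. The target is kept, and empty inputs are discarded.

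This family includes replacement by random or similar items at a fixed rate, and popularity-dependent deletion. The case $T=\omega\,\mathrm{Id}$ is the *Sample* operation of [1].

**Theorem 4.** *If $T=\omega\,\mathrm{Id}$, then $B(P)\le\log\big(1+\frac{1-\tau}{\tau\omega}\big)$ for every $P$. For every other fixed $T$, $B_n^\star=\Theta(n)$.*

The proof is in Appendix D. A constant share of clean data is therefore not enough to make the bias per prediction vanish, whereas SW achieves this with a vanishing share. Cropping and uniform deletion have a property in common: both can be carried out on the whole sequence before it is split into MT pairs.

### 5.3 Q3. Limited Context

Suppose inputs are truncated to their last $W$ items in both training and deployment. Predictions from shorter histories are unchanged, so Theorem 1 covers them. For positions $t\ge W$, let $B_W$ be the excess loss of SW per user, relative to the best predictor that sees the last $W$ items.

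**Theorem 5.** *Under SW, every $P$ satisfies*

$$
\sum_{W\ge1}\frac{B_W}{\bar m}\le 1-\log2+\log\Big(1+\frac{\operatorname{Var}M}{\bar m(\bar m+1)}\Big).
$$

*For each fixed $W$, there are populations with $M=n$ on which $B_W/n$ is arbitrarily close to $1-\log 2$.*

The proof is in Appendix E. A fixed truncation can thus leave a constant bias per prediction, but no population is bad for many values of $W$. With equal lengths, at most $0.31/\varepsilon$ values of $W$ have $B_W/n>\varepsilon$.

## 6 Related Work

In this section, we discuss the closest earlier results.

**Data Augmentation for GR.** Zhou et al. [6] and Dang et al. [4] compare augmentations and splitting rules empirically. Lee et al. [1] introduce GenPAS and analyze its target marginal. We are not aware of an earlier bound on the conditional distribution that these strategies teach.

**Bias of Augmented Training.** Much augmentation theory assumes that the data distribution is exactly or nearly invariant under the transformation [12]. We assume no invariance. The closest work on cropping is that of Ding et al. [5], who compute the loss caused by truncation for one binary process. Xie et al. [10] interpret input noise as smoothing. Shin and Kim [11] derive the Bayes-optimal predictor under random replacement and identify the direction of its distortion. Theorem 4 adds the order of the worst-case loss for every substitution and deletion rule.

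**Mixtures and Short Memory.** A Bayesian mixture loses at most the logarithm of the inverse prior weight of the true source, and Pinsker's inequality converts this into a bound for bounded losses [7, 8]. For equal lengths, the upper bound in Theorem 1 is essentially this classical argument, once SW is recognized as a mixture. Lemma 7 adapts it to changing weights and item-dependent lengths. Sharan et al. [9] use a related chain-rule argument to compare short-memory predictors with the optimal one, in terms of the mutual information between past and future. Our bounds concern the mismatch between training and deployment, and involve no such quantity.

## 7 Conclusions and Future Directions

We determined the bias that sequential augmentation leaves in the learned next-item distribution. Cropping and power-law reweighting cost only logarithmically many nats per user, whereas item-wise edits other than uniform deletion can cost linearly many.

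Our results concern the exact minimizer of the training loss. They do not bound estimation or optimization error, and they do not explain the gains that augmentation brings at finite sample sizes. The leading constant also remains open outside the cases of Theorem 2, including the grid points $(0,-1,-1)$ and $(0,-1,0)$.

## Appendix A. Generalization and Proof of Theorem 1

The upper bound in Theorem 1 is the case $w\equiv1$, $\lambda_\ell\equiv1$ of the following result.

**Theorem 6.** *Suppose $w(m,t,1)>0$ for all $t\le m$. Let $\lambda_1=1,\lambda_2,\dots$ be positive numbers such that $\lambda_\ell\,w(m,j+\ell-1,j)$ is nonincreasing in $\ell$ for all $m$ and $j$. Then*

$$
B(P)\le\log\mathbb E\sum_{j=1}^Mw(M,j,j)-\mathbb E\log\big[\lambda_M\,w(M,M,1)\big].
$$

We prove a form that also serves Theorems 4 and 5. Consider a finite family of *tracks*. Track $i$ consists of a string $z^i$ of length $L_i+1\ge2$, a test weight $v_i\ge0$, and training weights $u_i(1)\ge\dots\ge u_i(L_i)\ge0$. We require $u_i(L_i)>0$ whenever $v_i>0$.

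For $|z|=\ell+1\ge2$, let $p(z)$ and $N(z)$ be the sums of $v_i$ and of $u_i(\ell)$ over the tracks that begin with $z$. Define $B$ from $p$ and $N$ by the KL formula in Section 2.3.

**Lemma 7.** *With $V=\sum_iv_i$ and $U=\sum_iu_i(1)$,*

$$
B\le\sum_iv_i\log\frac{v_i/V}{u_i(L_i)/U}.
$$

*Proof.* Let $\phi(r,s)=r\log(r/s)$, with $\phi(0,s)=0$. This function is nonincreasing in $s$. By the log-sum inequality [13], it is also subadditive: $\phi(\sum r_k,\sum s_k)\le\sum\phi(r_k,s_k)$. By definition,

$$
B=\sum_{|z|\ge2}\phi(p(z),N(z))-\sum_{|x|\ge1}\phi(p_+(x),N_+(x)).
$$

A track that begins with $z$ either continues or equals $z$. Since training weights do not increase along tracks, for $|z|\ge2$ we have

$$
p(z)=p_+(z)+\sum_{i:z^i=z}v_i,\qquad N(z)\ge N_+(z)+\sum_{i:z^i=z}u_i(L_i).
$$

Hence $\phi(p(z),N(z))\le\phi(p_+(z),N_+(z))+\sum_{i:z^i=z}\phi(v_i,u_i(L_i))$. Substituting and cancelling gives

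$$
B\le\sum_i\phi(v_i,u_i(L_i))-\sum_{|x|=1}\phi(p_+(x),N_+(x)).
$$

The last sum is at least $\phi(V,U)$, again by subadditivity. ∎

*Proof of Theorem 6.* For each sequence $s$ with $m$ targets and each $j\le m$, take the track $s_{j:m+1}$ with

$$
v=P(s)\mathbb 1[j=1],\qquad u(\ell)=P(s)\,\lambda_\ell\,w(m,j+\ell-1,j).
$$

The factor $\lambda_\ell$ is common to all inputs of length $\ell$, so it does not change $q$. Apply Lemma 7 with $V=1$. ∎

*Equality in Theorem 1.* Let $\mu$ be the distribution of $M$. Let $S$ consist of $M$ copies of item $0$, followed by item $M$. Under SW,

$$
N(0^{\ell+1})=N_+(0^{\ell+1})=\mathbb E(M-\ell)_+,\qquad N_+(0)=\bar m.
$$

Also, $N$ gives mass $\mu(m)$ to the whole sequence with $m$ targets. Along that sequence, the product of the $q$-probabilities therefore telescopes to $\mu(m)/\bar m$. The product of the true probabilities is $\mu(m)$. Thus $B=\log\bar m$. ∎

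## Appendix B. Proof of Theorem 2

Put $a=\alpha-1$ and $c=\gamma+1$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a power of $\log n$. For $\theta\ge-1$ and $m\le n$, we have $\Sigma_\theta(m)\approx m^{\theta+1}$. So, for $\beta,\gamma\ge-1$,

$$
w(m,t,j)\approx m^{a-\beta}\,t^{\beta-c}\,j^{c-1},\qquad
\sum_{j\le m}w(m,j,j)\approx m^{a-\min(\beta,0)}. \tag{1}
$$

### B.1 Upper Bounds

If $\gamma=-\infty$, take $\lambda_\ell=\ell^{-\beta}$ in Theorem 6. With $h(m)=m^\alpha/\Sigma_\beta(m)$, we get

$$
B\le\log\mathbb Eh(M)-\mathbb E\log h(M)=O(\log n).
$$

For $\beta\ge-1$, we have $h(m)\approx m^{a-\beta}$, which gives the upper bound in part 1.

If $\gamma$ is finite, let $g(t)=t^\beta/\Sigma_\gamma(t)$ and $b=\beta-c_+$. Since $t^{\gamma+1}/\Sigma_\gamma(t-1)\to c_+$,

$$
\log\frac{g(t)}{g(t-1)}=\frac{b+o(1)}{t}\qquad(t\to\infty). \tag{2}
$$

Take $\lambda_\ell=\prod_{k=2}^\ell\inf_{t\ge k}g(t-1)/g(t)$. This satisfies the hypothesis of Theorem 6, because an input of length $k$ ends at a position $t\ge k$.

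By (2), the logarithm of the $k$-th factor is $-(b_++o(1))/k$. Hence $\lambda_m=m^{-b_+}n^{o(1)}$ uniformly in $m\le n$. All weights lie between fixed powers of $n$, so $B=O(\log n)$.

For $\beta,\gamma\ge-1$, (1) gives $\lambda_mw(m,m,1)=m^{a-\max(\beta,c)}n^{o(1)}$. Theorem 6 then yields

$$
\frac{B}{\log n}\le\big(a-\min(\beta,0)\big)_++\big(\max(\beta,c)-a\big)_++o(1).
$$

Since $c\ge0$, the right side equals $\kappa+o(1)$.

### B.2 Lower Bounds

Each population below has a *main* sequence $z$ with probability $1-1/\log n$. The remaining probability is shared equally by a bounded number of *decoys*. Thus every one of these sequences has probability $\approx1$. Let

$$
\mathcal L=-\sum_\ell\log q(z_{\ell+1}\mid z_{1:\ell}).
$$

Along any sequence $s$, the product of the true conditional probabilities is at least $P(s)$. So the expected loss of $p$ is at most the entropy of $P$, which is $O(1)$. Therefore $B\ge(1-1/\log n)\mathcal L-O(1)$. The terms of $\mathcal L$ are nonnegative, so it suffices to bound some of them.

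**One Decoy.** Take $z=0^\ell1^{m+1-\ell}$ and the decoy $0^{m'+1}$. Then $\mathcal L\ge\log\big(N_+(0^\ell)/N(0^\ell1)\big)$. The string $0^\ell1$ occurs only at the start of $z$. Counting only the decoy's contribution to $N_+$, (1) gives the following.

| $(\ell,m,m')$ | $N(0^\ell1)\approx$ | $N_+(0^\ell)\gtrsim$ | Lower bound on $\mathcal L/\log n$, up to $o(1)$ |
|---|---|---|---|
| $(1,1,n)$ | $1$ | $n^{a-\min(\beta,0)}$ | $a-\min(\beta,0)$ |
| $(1,n,1)$ | $n^{a-\beta}$ | $1$ | $\beta-a$ |
| $(1,n,n)$ | $n^{a-\beta}$ | $n^{a-\min(\beta,0)}$ | $\beta_+$ |
| $(\lfloor n/2\rfloor,n,n)$ | $n^{a-c}$ | $n^{a}$ | $c$ |

For $\gamma=-\infty$, the first two populations give $a-\beta$ and $\beta-a$, which proves part 1.

For $\gamma\ge-1$, the last row proves the bound $\gamma+1$. The table also attains $\kappa$ if the maximum of $\{0,a,\beta,c\}$ is $a$ or $\beta$, or if the minimum is $0$. It remains to attain $c+\theta$ when $\theta=-\min(a,\beta)>0$.

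For this, we use decoys at many scales. Fix $\eta\in(0,1)$ and a large integer $R$. Set $I=\lfloor(1-\eta)R\rfloor$ and $L_i=2\lfloor n^{i/R}\rfloor$ for $1\le i\le I$.

**Many Decoys, $a\ne\beta$.** Assume $R\ge1/(\eta|a-\beta|)$. Take $z=0^m1$ and the decoys $1^{L_i}0^{L_i}1^{m_i+1-2L_i}$, where

- $m=n$ and $m_i=2L_i$, if $a<\beta$;
- $m=2L_I$ and $m_i=n$, if $a>\beta$.

Let $Q_\ell=N_+(0^\ell)$. Every sequence ends in $1$, so each occurrence of $0^{\ell+1}$ is also the input of a pair. By (2), $N(0^{\ell+1})\le e^{C/\ell}Q_{\ell+1}$ for a constant $C$. Thus, for $\ell<m$,

$$
-\log q(0\mid0^\ell)\ge\log(Q_\ell/Q_{\ell+1})-C/\ell. \tag{3}
$$

Put $D_i=m_i^{a-\beta}L_i^\beta$. In both cases, $D_{i+1}/D_i\approx n^{-\theta/R}$. By (1), the contribution of decoy $i$ to $Q_\ell$ is $\approx D_i$ for $\ell\le L_i/2$. It is $\lesssim D_i$ for all $\ell$, and zero for $\ell>L_i$.

Now let $i<I$. Since $t^{-c}j^{c-1}\le1/j$, the contribution of $z$ to $Q_{L_i+1}$ is

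$$
\lesssim\max\{m^a,\ m^{a-\beta}L_i^\beta\}.
$$

Using $\beta\ge-1$, the second entry satisfies

$$
m^{a-\beta}L_i^\beta=D_{i+1}\Big(\frac m{m_{i+1}}\Big)^{a-\beta}\Big(\frac{L_i}{L_{i+1}}\Big)^\beta\lesssim D_{i+1}\,n^{-\eta|a-\beta|+1/R}\le D_{i+1}.
$$

If $a<\beta$, then $a<0$, and the first entry is $n^a\lesssim L_{i+1}^a\approx D_{i+1}$. If $a>\beta$, then $\beta<0$, and the first entry is at most the second.

Hence $Q_{L_i/2}\gtrsim D_i$ and $Q_{L_i+1}\lesssim D_{i+1}$. Summing (3) over $L_i/2\le\ell\le L_i$ shows that this interval contributes at least $(\theta/R-o(1))\log n$ to $\mathcal L$.

Finally, $z$ alone gives $Q_{\lceil m/2\rceil}\gtrsim m^a$. No decoy contains $0^m$, so $N(0^m1)\approx m^{a-c}$. By (3), the positions $\lceil m/2\rceil\le\ell\le m$ contribute at least $c\log m-o(\log n)$.

All these intervals are disjoint for large $n$. Therefore

$$
\mathcal L\ge\Big((c+\theta)\frac{I-1}R-o(1)\Big)\log n.
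$$

Letting $R\to\infty$ and then $\eta\to0$ gives $c+\theta$.

**Many Decoys, $a=\beta<0$ and $c>1$.** Take $z=10^n$ and the decoys $0^{L_i}10^{L_i-1}1$. The input $10^{L_i-1}$ occurs only in the following places:

- once in $z$, with target $0$ and weight $\approx L_i^{\beta-c}$;
- once in decoy $i$, with target $1$ and weight $\approx L_i^{\beta-1}$;
- once in each decoy $k>i$, with target $0$ and weight $\approx L_k^{\beta-1}$.

For $(1-\beta)/(c-1)\le i<I$, we have $L_i^{\beta-c}\lesssim L_{i+1}^{\beta-1}$. Each such $i$ therefore contributes at least $((1-\beta)/R-o(1))\log n$. The index $i=I$ contributes at least $((c-1)I/R-o(1))\log n$. Letting $R\to\infty$ and then $\eta\to0$, the total coefficient tends to $c-\beta=c+\theta$. ∎

## Appendix C. Proof of Theorem 3

**Part 1.** Fix $x$ and suppress it. Let $\psi_p(y),\psi_q(y)\in[0,1]$ be the scores earned by target $y$ under the two rankings. The ranking by $q$ is optimal for $q$, so Pinsker's inequality [13] gives

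$$
\Delta\le\sum_y(p(y)-q(y))(\psi_p(y)-\psi_q(y))\le\|p-q\|_1\le\sqrt{2\,\mathrm{KL}(p\|q)}.
$$

Average over $x$ and apply Jensen's inequality.

**Part 2.** Users with $P(S)/p(S)>1/2$ have total probability at most $2\chi$, and each loses at most $1$. For the other sequences $x$, we have $p_+(x)=p(x)-P(x)\ge p(x)/2$. By Cauchy–Schwarz, their contribution is at most

$$
\Big(\sum_x\frac{P(x)^2}{p_+(x)}\Big)^{1/2}\Big(\sum_xp_+(x)\Delta(x)^2\Big)^{1/2}\le\sqrt{2\chi}\,\sqrt{2B}.
$$

**Part 3.** The upper bound follows from part 1 and Theorems 1 and 2. For the lower bound, we use the second moment method. Put $\delta=\min(1,\gamma+1)$, with $\delta=1$ for SW, and $\varepsilon^2=\delta\log n/(4n)$.

For $s\in[-1,1]$, define a distribution $\nu_s$ on $K+2$ items by normalizing the following weights:

- $K-1$ filler items have weight $3$ each;
- an item $\circ$ has weight $1+\varepsilon/2$;
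- two items $+$ and $-$ have weights $1+\varepsilon s$ and $1-\varepsilon s$.

The total weight $3K+\varepsilon/2$ does not depend on $s$. Given signs $\sigma_1,\dots,\sigma_{n+1}$, draw the items $S_t\sim\nu_{\sigma_t}$ independently.

Fix $n/4\le\ell\le n/2$, and let $\pi_j\propto w(n,j+\ell-1,j)$ be the distribution of start positions for inputs of length $\ell$. The function $g$ varies by a bounded factor on $[n/4,n]$, and $j$ takes at least $n/2$ values. So $\pi^*:=\max_j\pi_j=O(n^{-\delta})$.

Let $\xi(\pm)=\pm1$, and let $\xi=0$ on the other items. For $|x|=\ell$, define

$$
\Lambda_j=\prod_{i=1}^\ell\big(1+\varepsilon\sigma_{j+i-1}\xi(x_i)\big),\qquad Z=\sum_j\pi_j\Lambda_j,\qquad Y=\sum_j\pi_j\sigma_{j+\ell}\Lambda_j.
$$

Here $\Lambda_j$ is the density of $S_{j:j+\ell-1}$ with respect to $\nu_0^{\otimes\ell}$, so $q(\cdot\mid x)=\nu_{Y/Z}$.

If $|Y|<Z/2$, then $q$ ranks the fillers first and $\circ$ in position $K$. The optimal ranking puts the item $\sigma_{\ell+1}$ in that position. In this event, $\Delta(x)\ge c_K\varepsilon$ for a constant $c_K>0$.

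Now draw the signs uniformly, and draw $x\sim\nu_0^{\otimes\ell}$ independently. Then $\mathbb E_x\Lambda_j=1$. With $\rho=\varepsilon^2\,\mathbb E\xi^2\le\varepsilon^2$,

$$
\mathbb E_x\Lambda_j\Lambda_k=\prod_{i=0}^{\ell-1}(1+\rho\,\sigma_{j+i}\sigma_{k+i}).
$$

For $j\ne k$, the products $\sigma_{j+i}\sigma_{k+i}$ with $0\le i\le\ell$ are independent uniform signs, since each involves a new largest index. The off-diagonal terms of $\mathbb E(Z-1)^2$ and $\mathbb EY^2$ therefore vanish. Also, $\mathbb E\Lambda_j^2\le\Gamma:=e^{n\varepsilon^2}=n^{\delta/4}$. So both moments are at most $\Gamma\pi^*$.

The event $|Y|\ge Z/2$ requires $Z<1/2$ or $|Y|\ge1/4$. By Chebyshev's inequality, it has probability at most $20\Gamma\pi^*$. True histories have density $\Lambda_1$, so by Cauchy–Schwarz its probability for them is at most

$$
\sqrt{20\Gamma^2\pi^*}=O(n^{-\delta/4}).
$$

Summing over $\ell$ and choosing the best signs gives $\bar\Delta\ge(1/4-o(1))c_K\varepsilon$. ∎

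## Appendix D. Proof of Theorem 4

**Uniform Deletion.** Let $\tilde S$ retain each item of $S$ independently with probability $\omega$. Summing over the position of the retained target gives

$$
N(z)=\tau p(z)+\frac{1-\tau}{\omega}\Pr[\tilde S\text{ begins with }z].
$$

Apply Lemma 7 with two kinds of tracks. Each original sequence $s$ has $v=P(s)$ and $u\equiv\tau P(s)$. Each thinned sequence $\tilde s$ of length at least two has $v=0$ and $u\equiv\frac{1-\tau}\omega\Pr[\tilde S=\tilde s]$. Since $U\le\tau+(1-\tau)/\omega$, the bound follows.

**Other Rules.** For every $T$, we have $N\ge\tau p$. Thus

$$
B\le\sum_xp_+(x)\log\frac{N_+(x)}{\tau p_+(x)}\le\frac1\tau\sum_xN_+(x)\le\frac n\tau.
$$

Suppose $T$ is not a multiple of the identity. Then some distribution $\mu$ of full support is not a left eigenvector of $T$. Write $\mu T=r\nu$, where $r>0$ and $\nu\ne\mu$ is a distribution. Similarly, write $\nu T=r'\nu'$. If $r'=0$, omit the terms involving $\nu'$ below.

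Let $M=n$. Half of the users draw their items i.i.d. from $\mu$, and the other half from $\nu$. We use the same letters for product measures. Put $d_\ell(r)=\sum_{t=1}^n\Pr[\mathrm{Bin}(t,r)=\ell]$. For $|x|=\ell$,

$$
2N(xy)=\tau\big[\mu(x)\mu(y)+\nu(x)\nu(y)\big]+(1-\tau)\big[d_\ell(r)\nu(x)\mu(y)+d_\ell(r')\nu'(x)\nu(y)\big].
$$

The quantity $d_\ell(r)$ is the expected time that a Bernoulli counting process spends at level $\ell$ by time $n$. So $d_\ell(r')\le1/r'$. For $\ell\le rn/2$ and large $n$, we also have $d_\ell(r)\ge\Pr[\mathrm{Bin}(n,r)\ge\ell]\ge1/2$.

Both predictors are mixtures of $\nu$ and $\mu$:

$$
q(\cdot\mid x)=(1-\theta)\nu+\theta\mu,\qquad p(\cdot\mid x)=(1-\theta_0)\nu+\theta_0\mu,\qquad\theta_0=\frac{\mu(x)}{\mu(x)+\nu(x)}.
$$

Draw $x$ from $\nu$. By Markov's inequality, $\nu'(x)\le2\nu(x)$ with probability at least $1/2$. In that event, $\theta\ge\theta_1$ for a constant $\theta_1>0$ that does not depend on $\ell$ or $n$. By the law of large numbers, $\theta_0\to0$ in probability as $\ell\to\infty$.

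Hence there is a constant $\ell_0$ such that, for $\ell_0\le\ell\le rn/2$, with probability at least $1/4$,

$$
\|p(\cdot\mid x)-q(\cdot\mid x)\|_1\ge\tfrac12\theta_1\|\mu-\nu\|_1 .
$$

Pinsker's inequality, summed over $\ell$, gives $B=\Omega(n)$. ∎

## Appendix E. Proof of Theorem 5

A window of length $W$ that starts at position $j$ is used once at deployment. It is the truncation of exactly $j$ SW inputs. So $\sum_WB_W$ is the quantity bounded in Lemma 7 for the tracks $s_{j:m+1}$ with $v=P(s)$ and $u\equiv jP(s)$. Here $V=\bar m$ and $U=\mathbb E[M(M+1)]/2$, which gives

$$
\sum_WB_W\le\bar m\log(U/\bar m)-\mathbb E\log M!.
$$

We have $m!\ge((m+1)/e)^m$, and $m\log(m+1)$ is convex. Thus $\mathbb E\log M!\ge\bar m\log((\bar m+1)/e)$. Substituting proves the upper bound.

For sharpness, let $\mathcal I=\mathbb Z_d$ and $M=n$. Draw $S_1,\dots,S_W$ independently and uniformly. For $t\ge W$, set

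$$
S_{t+1}=S_{t+1-W}+\lceil dt/n\rceil\pmod d.
$$

Each update is a bijection on windows, so every window is uniform and reveals nothing about $t$. As $n\to\infty$, the increment $k\in\{1,\dots,d\}$ has probability tending to $1/d$ at deployment and to $(2k-1)/d^2$ under SW. Therefore

$$
\frac{B_W}n\to\frac1d\sum_{k=1}^d\log\frac d{2k-1}.
$$

As $d\to\infty$, this tends to $\int_0^1\log\frac1{2u}\,du=1-\log2$. ∎

## Ethical Considerations

Our guarantees are averages over users and positions. A small group of users, or a particular stage of a history, may bear much more of the bias than the average suggests.

## References

[1] G. Lee, B. Kumar, M. Ju, T. Zhao, K. Shin, N. Shah, and L. Collins. Sequential Data Augmentation for Generative Recommendation. *WSDM*, 2026. arXiv:2509.13648.

[2] W.-C. Kang and J. McAuley. Self-Attentive Sequential Recommendation. *ICDM*, 2018.

[3] S. Rajput et al. Recommender Systems with Generative Retrieval. *NeurIPS*, 2023.

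[4] Y. Dang, Y. Wu, M. Huang, C. Zhao, L. Ma, G. Guo, X. Wang, and Z. Sun. Pay Attention to Sequence Split: Uncovering the Impacts of Sub-Sequence Splitting on Sequential Recommendation Models. arXiv:2604.05309, 2026.

[5] H. Ding, Z. Wang, G. Paolini, V. Kumar, A. Deoras, D. Roth, and S. Soatto. Fewer Truncations Improve Language Modeling. *ICML*, 2024. arXiv:2404.10830.

[6] P. Zhou et al. Is Contrastive Learning Necessary? A Study of Data Augmentation vs Contrastive Learning in Sequential Recommendation. *WWW*, 2024.

[7] R. J. Solomonoff. Complexity-Based Induction Systems: Comparisons and Convergence Theorems. *IEEE Transactions on Information Theory*, 24(4), 1978.

[8] N. Merhav and M. Feder. Universal Prediction. *IEEE Transactions on Information Theory*, 44(6), 1998.

[9] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a Short Memory. *STOC*, 2018. arXiv:1612.02526.

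[10] Z. Xie et al. Data Noising as Smoothing in Neural Network Language Models. *ICLR*, 2017.

[11] W. Shin and J. Kim. Random-Token Replacement Shifts Grammatical Errors Toward Frequent Words. arXiv:2612.22587, 2026.

[12] S. Chen, E. Dobriban, and J. H. Lee. A Group-Theoretic Framework for Data Augmentation. *NeurIPS*, 2020.

[13] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
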